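# Tikhonov Regularized Likelihood Estimation under CCD Readout Noise: Optimal Rates and the Cost of the Shifted Poisson Approximation

Claude

*Autonomous unpublished manuscript*

A pixel of a charge coupled device (CCD) camera reports a Poisson count plus Gaussian readout noise of variance $\sigma^2$. The resulting likelihood is an infinite series, and it is usually replaced by a shifted Poisson likelihood. We determine what this replacement costs. For periodic blurs of order $\beta>1$, a positive background, and nonnegative objects of Sobolev smoothness $0<s\le\beta$, we find the minimax reconstruction error up to constants that do not depend on the exposure, the number of pixels, or $\sigma$. Tikhonov regularization of the exact likelihood, with an a priori parameter, attains it. In the same setting we find the exact order of the error of the best tuned shifted Poisson estimate. The approximation loses at most the sharp factor $\sigma^2(e^{1/\sigma^2}-1)$ in information, so it is order optimal when $\sigma$ is bounded away from zero. When $\sigma\to0$, it can converge logarithmically while the exact likelihood converges polynomially. Finally, when the pixels shrink at fixed exposure, every limit of the exact likelihood is an unshifted Poisson likelihood, in which readout noise acts as a loss of photons. The proofs rest on a factorization of the exact likelihood.

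**Keywords:** regularization, Poisson–Gaussian noise, maximum likelihood estimation, minimax rates, Fisher information.

**AMS Subject Classification:** 65J22, 62G20, 94A08.

## 1 Introduction

We consider the recovery of an object from one blurred image taken by an $N\times N$ CCD array. Let $\Omega$ be the unit square with periodic boundary conditions, divided into $N^2$ equal square pixels $\Omega_i$. The true object $u^\dagger$ belongs to
$$\mathcal C=\{u\in L^2(\Omega)\mid u\ge0\}.$$
The blur is a bounded linear operator $A:L^2(\Omega)\to C(\Omega)$ that preserves nonnegativity. For an exposure $t>0$ and a background intensity $\gamma>0$, the expected count in pixel $i$ is
$$\lambda_i(u)=t\int_{\Omega_i}(Au+\gamma)\,dx .$$
In the noise model of [16], the camera returns
$$z_i=k_i+\sigma g_i,\qquad k_i\sim\mathrm{Poiss}(\lambda_i(u^\dagger)),\quad g_i\sim N(0,1),\tag{1}$$
where all $k_i$ and $g_i$ are independent. We take $A$, $t$, $\gamma$ and $\sigma>0$ to be known.

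If $\varphi_\sigma$ denotes the $N(0,\sigma^2)$ density, a pixel with mean $\lambda$ has density
$$p(z|\lambda)=\sum_{k\ge0}\frac{e^{-\lambda}\lambda^k}{k!}\,\varphi_\sigma(z-k).$$
It is customary to avoid this series by treating $z+\sigma^2$ as a Poisson variable with mean $\lambda+\sigma^2$. The exact and the shifted Poisson fit-to-data functions are
$$\ell(\lambda;z)=-\log p(z|\lambda),\qquad \tilde\ell(\lambda;z)=\lambda-(z+\sigma^2)\log(\lambda+\sigma^2).$$
For $\alpha>0$, let $u_\alpha$ solve
$$\min_{u\in\mathcal C}\Big\{T_\alpha(u)\stackrel{\rm def}{=}\sum_{i=1}^{N^2}\ell(\lambda_i(u);z_i)+\frac\alpha2\|u\|^2\Big\},\tag{2}$$
where $\|\cdot\|$ is the $L^2(\Omega)$ norm. Define $\tilde T_\alpha$ and $\tilde u_\alpha$ in the same way from $\tilde\ell$.

Bardsley and Laobeul [2] studied well-posedness and convergence for a deterministic continuum version of $\tilde T_\alpha$. They raised two questions and set them aside. The first is when the shifted Poisson approximation harms the reconstruction; their simulations indicated that it is safe for $\sigma^2>40$. The second is what becomes of the model if one really lets $N\to\infty$, since the noise parameters need not then remain fixed. Our objective is to answer both questions under the true model (1).

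Let $I(\lambda)$ be the Fisher information of $p(\cdot|\lambda)$, let $\mu=t/N^2$, and put
$$J(\lambda)=\lambda^2I(\lambda),\qquad \tilde J(\lambda)=\frac{\lambda^2}{\lambda+\sigma^2},$$
$$Q=N^2J(\mu),\qquad \tilde Q=N^2\tilde J(\mu)=\frac{t^2}{t+N^2\sigma^2}.\tag{3}$$
The numbers $Q$ and $\tilde Q$ are effective exposures. Without readout noise both would equal $t$.

For rates of convergence we assume that the blur has order $\beta>1$, in the sense that
$$c\|v\|_{H^{-\beta}}\le\|Av\|\le C\|v\|_{H^{-\beta}},\qquad \|Av\|_{H^\beta}\le C\|v\|.\tag{4}$$
This holds for convolution with a nonnegative kernel whose Fourier coefficients have modulus comparable to $(1+|\nu|)^{-\beta}$. For $0<s\le\beta$ and $M>0$, define
$$\mathcal U=\{u\in\mathcal C\mid\|u\|_{H^s}\le M\},\qquad \mathcal R(\hat u)=\sup_{u^\dagger\in\mathcal U}\big(\mathbb E\|\hat u-u^\dagger\|^2\big)^{1/2},$$
$$\rho(x)=\max(1,x)^{-s/(2s+2\beta+2)}+N^{-s}.$$
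Our main result, Theorem 2.15, states that
$$\inf_{\hat u}\mathcal R(\hat u)\asymp\inf_\alpha\mathcal R(u_\alpha)\asymp\rho(Q),\qquad\quad \inf_\alpha\mathcal R(\tilde u_\alpha)\asymp\rho(\tilde Q).\tag{5}$$
The first infimum is over all estimators. The constants are independent of $t$, $N$ and $\sigma$, and no relation among these three is assumed.

By (5), the first question reduces to comparing $Q$ with $\tilde Q$. We prove the sharp bound
$$1\le Q/\tilde Q\le\sigma^2\big(e^{1/\sigma^2}-1\big).\tag{6}$$
At $\sigma^2=25$, the value in the experiment of [2], the approximation therefore keeps more than 98% of the information at every light level. At $\sigma^2=1$ it keeps more than 58%.

The situation is different in faint light with sub-electron noise. As $\mu\to0$,
$$\frac Qt\to1\iff\frac1\sigma-\sqrt{2\log(1/\mu)}\to\infty,\qquad\quad\frac{\tilde Q}t\to1\iff\frac{\sigma^2}\mu\to0.\tag{7}$$
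For $\sigma=0.15$ and $\mu=10^{-3}$, our bounds give $Q>0.83\,t$, whereas $\tilde Q<0.043\,t$.

Earlier work on the exact likelihood is mainly computational. Approximations and algorithms appear in [3, 8, 17], and its convexity is established in [5]. For pure Poisson data, minimax rates are obtained in [1], rates for Tikhonov regularization in [20], and a comparison with Gaussian surrogates in [18]. The Fisher information of CCD pixels is evaluated numerically in [4], and estimators for sub-electron detectors are compared numerically in [6]. Oversampled binary sensors without readout noise are analyzed in [21]. We know of no earlier minimax result for deblurring under (1) that is uniform in the camera parameters, nor of a matching lower bound for the shifted Poisson estimate.

Several of our tools are borrowed. The factorization of the likelihood comes from a classical theorem of Laguerre. The proof of (6) adapts Zamir's proof of Stam's inequality [22]. Our moment bound uses size biasing in the spirit of [9], and the error bound uses standard empirical process methods [11]. The scale $\sqrt{2\log(1/\mu)}$ in (7) is familiar from sparse Gaussian mixtures [7, 10].

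We prove (5)–(7) in Section 2. The limit $N\to\infty$ at fixed exposure is computed in Section 3, and conclusions are given in Section 4.

## 2 Theoretical Analysis

We first fix notation and record two known results. The positive constants $c,C$ may change from line to line. They may depend on $A,\gamma,M,\beta,s$, but never on $t,N,\sigma$. We write $x\asymp y$ for $cy\le x\le Cy$. The standard normal distribution function is $\Phi$, and $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs. For a random variable $X$, we write $|X|_p=(\mathbb E|X|^p)^{1/p}$.

**THEOREM 2.1** (Laguerre; see [12, 13]) *For $0<q<1$, all zeros of the entire function*
$$F(x)=\sum_{k\ge0}q^{k(k-1)/2}\frac{x^k}{k!}$$
*are real.*

**THEOREM 2.2** (Contraction Principle [11, Theorem 4.12]) *Let $p\ge1$, let $Y\subset\mathbb R^n$ be bounded, and let $f_1,\dots,f_n$ be $L$-Lipschitz functions that vanish at $0$. Then*
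$$\Big|\sup_{y\in Y}\big|\textstyle\sum_i\varepsilon_if_i(y_i)\big|\,\Big|_p\le2L\,\Big|\sup_{y\in Y}\big|\sum_i\varepsilon_iy_i\big|\,\Big|_p .$$

### 2.1 Factorization of the Exact Likelihood

From now on $q=e^{-1/\sigma^2}$, and
$$W(z)=\frac{\varphi_\sigma(z-1)}{\varphi_\sigma(z)}=e^{(z-1/2)/\sigma^2}.$$

**THEOREM 2.3** (Factorization) *There are numbers $x_j>0$, depending only on $\sigma$ and with $\sum_j1/x_j=1$, such that for all $\lambda\ge0$ and $z\in\mathbb R$,*
$$\ell(\lambda;z)=\lambda-\sum_{j\ge1}\log\Big(1+\frac\lambda{b_j(z)}\Big)-\log\varphi_\sigma(z),\qquad b_j(z)=\frac{x_j}{W(z)}.\tag{8}$$

*Proof* Since $\varphi_\sigma(z-k)=\varphi_\sigma(z)W(z)^kq^{k(k-1)/2}$, we have
$$p(z|\lambda)=\varphi_\sigma(z)e^{-\lambda}F(\lambda W(z)).\tag{9}$$
The function $F$ has order zero and positive coefficients. By Theorem 2.1 its zeros are negative numbers $-x_j$. Hadamard's theorem gives $F(x)=\prod_j(1+x/x_j)$, and $\sum_j1/x_j=F'(0)=1$. $\square$

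Thus the exact likelihood is itself built from shifted Poisson terms, with infinitely many shifts that depend on the reading. In particular $\ell''=\sum_j(\lambda+b_j)^{-2}>0$, which recovers convexity. Also $|\ell'''|\le2(\ell'')^{3/2}$, so $\ell$ is self-concordant.

Both $T_0$ and $\tilde T_0$ are bounded below and weakly continuous on $\mathcal C$. Hence $u_\alpha$ and $\tilde u_\alpha$ exist, and $u_\alpha$ is unique. The functional $\tilde T_\alpha$ may be nonconvex when some $z_i<-\sigma^2$. Our results hold for any measurable choice of its global minimizer.

For the rest of this subsection and the next, $z=k+\sigma g$ is a single pixel with mean $\lambda>0$. Put
$$\pi_j(z)=\frac\lambda{\lambda+b_j(z)},\qquad m(z)=\sum_j\pi_j(z),\qquad V(z)=\sum_j\pi_j(z)^2 .$$
Every $\pi_j$ takes values in $(0,1)$ and increases with $z$.

**LEMMA 2.4** *We have $m(z)=\mathbb E[k|z]$ and $\partial_\lambda\log p(z|\lambda)=m(z)/\lambda-1$. Moreover, whenever the expectations exist,*
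$$\mathbb E[m(z)f(z)]=\lambda\,\mathbb Ef(z+1),\tag{10}$$
$$\mathbb Em=\lambda,\qquad\operatorname{Var}m=\mathbb EV=J(\lambda),\tag{11}$$
$$m(z)-m(z-1)=V(z)/m(z).\tag{12}$$

*Proof* The conditional generating function of $k$ is
$$\mathbb E[y^k|z]=\frac{F(\lambda W(z)y)}{F(\lambda W(z))}=\prod_j(1-\pi_j+\pi_jy).$$
So, given $z$, the count is a sum of independent Bernoulli variables, with mean $m$ and variance $m-V$. Differentiating (8) gives the score, and hence $\operatorname{Var}m=J$. The identity $\lambda=\operatorname{Var}k=\operatorname{Var}m+\mathbb E(m-V)$ completes (11).

Shifting the index in the series for $p$ gives $m(z)p(z|\lambda)=\lambda p(z-1|\lambda)$, which is (10). Shifting twice gives $\mathbb E[k(k-1)|z]=m(z)m(z-1)$. The left side equals $m^2-V$, and (12) follows. $\square$

### 2.2 The Information in One Pixel

If a constant $\lambda$ is estimated from many independent pixels, $\tilde\ell$ leads to the sample mean. Hence $\tilde J/J$ is the classical efficiency of the shifted Poisson approximation.

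**THEOREM 2.5** (Sharp Information Bounds) *Let $b_*=1/(e^{1/\sigma^2}-1)$. The function $1/I(\lambda)-\lambda$ is nondecreasing, and*
$$\frac1{\lambda+\sigma^2}\le I(\lambda)\le\frac1{\lambda+b_*}.\tag{13}$$
*Moreover,*
$$\sup_{\lambda>0}\frac{J(\lambda)}{\tilde J(\lambda)}=\sigma^2\big(e^{1/\sigma^2}-1\big),$$
*and $J(\lambda)\le2\tilde J(\lambda)$ if $\sigma\ge1$ or $\lambda\ge1/2$.*

*Proof* By (10), $\operatorname{Cov}(m,z)=\lambda$. Since $\operatorname{Var}z=\lambda+\sigma^2$, the Cauchy–Schwarz inequality gives the first bound in (13).

The score $S_\lambda(z)=p(z-1|\lambda)/p(z|\lambda)-1$ is characterized by
$$\mathbb E[S_\lambda(z)f(z)]=\mathbb E[f(z+1)-f(z)]\quad\text{for all bounded }f.\tag{14}$$
This also holds at $\lambda=0$, where $S_0=W-1$ and $I(0)=\mathbb ES_0^2=1/b_*$.

Let $0\le\lambda'<\lambda$. Write $z=z'+k''$, where $z'$ has density $p(\cdot|\lambda')$ and $k''\sim\mathrm{Poiss}(\lambda-\lambda')$ is independent of $z'$. The variables $S_{\lambda'}(z')$ and $k''/(\lambda-\lambda')-1$ are centered and independent. Each satisfies (14) in place of $S_\lambda(z)$, so each has conditional expectation $S_\lambda(z)$ given $z$. Therefore, for every real $\theta$,
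$$I(\lambda)\le\theta^2I(\lambda')+\frac{(1-\theta)^2}{\lambda-\lambda'}.$$
Minimizing over $\theta$ yields $1/I(\lambda)\ge1/I(\lambda')+\lambda-\lambda'$. This proves the monotonicity, and $\lambda'=0$ gives the second bound in (13).

We have $\sigma^2-\frac12<b_*<\sigma^2$. Thus
$$\frac J{\tilde J}\le\frac{\lambda+\sigma^2}{\lambda+b_*}\le\min\Big\{\frac{\sigma^2}{b_*},\ 1+\frac1{2(\lambda+b_*)}\Big\}.$$
The second entry is at most $2$ if $\sigma\ge1$ or $\lambda\ge1/2$. The first is approached as $\lambda\to0$, because $\liminf_{\lambda\to0}I(\lambda)\ge I(0)$ by Fatou's lemma. $\square$

The next theorem covers the remaining range, so that $Q$ is known explicitly up to absolute constants in all cases.

**THEOREM 2.6** (Sub-Electron Noise) *Put*
$$\omega=\frac1{2\sigma}+\sigma\log\lambda,\qquad\Gamma=\Phi(\omega)+\lambda e^{1/\sigma^2}\Phi(-\omega-1/\sigma).$$
*For all $\lambda,\sigma>0$,*
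$$|J(\lambda)/\lambda-\Phi(\omega)|\le\lambda+\sigma.\tag{15}$$
*If $\lambda\le1$ and $\sigma\le1$, then $\Gamma/6\le J(\lambda)/\lambda\le3\Gamma$.*

*Proof* Let $X=\lambda W(1+\sigma g)=e^{(\omega+g)/\sigma}$. A Gaussian integral gives $\mathbb E\min(1,X)=\Gamma$. Since $\sum_j1/x_j=1$, and so $x_j\ge1$, we have
$$\frac{\lambda W}{1+\lambda W}\le m\le\lambda W,\qquad\frac Vm\le\max_j\pi_j\le\min(1,\lambda W).$$
By (10) and (11),
$$\frac J\lambda=\mathbb E\,m(z+1)-\lambda=\mathbb E\,\frac{V(z+1)}{m(z+1)}.$$
In the first expression use $z\ge\sigma g$. In the second use $\mathbb P(k\ge1)\le\lambda$. This gives
$$\mathbb E\frac X{1+X}-\lambda\le\frac J\lambda\le\mathbb E\min(1,X)+\lambda.\tag{16}$$
Both $X/(1+X)$ and $\min(1,X)$ differ from the indicator of $\{g>-\omega\}$ by at most $e^{-|\omega+g|/\sigma}$. The mean of this bound is at most $2\sigma/\sqrt{2\pi}<\sigma$, which proves (15).

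If $\lambda,\sigma\le1$, then $J/\lambda\ge\lambda/2$ by (13). Also $\Gamma\ge\lambda/2$, because $X\ge\lambda$ when $g\ge0$. By (16), $\Gamma/2-\lambda\le J/\lambda\le\Gamma+\lambda$, and the last assertion follows. $\square$

**COROLLARY 2.7** (Readout Noise Threshold) *If $\mu\to0$ and $1/\sigma-\sqrt{2\log(1/\mu)}\to x\in[-\infty,\infty]$, then $Q/t\to\Phi(x)$.*

*Proof* We have $Q/t=J(\mu)/\mu$. At $\lambda=\mu$,
$$\omega=\tfrac12\big(1/\sigma-\sqrt{2\log(1/\mu)}\big)\big(1+\sigma\sqrt{2\log(1/\mu)}\big).$$
For finite $x$ we get $\sigma\to0$ and $\omega\to x$, so (15) applies. Adding independent noise cannot increase Fisher information, so $J$ is nonincreasing in $\sigma$. Since $0\le Q/t\le1$, the cases $x=\pm\infty$ follow by comparison with finite $x$. $\square$

Passing to subsequences gives the first equivalence in (7). The second is immediate from (3).

### 2.3 Error Bounds for the Minimizers

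We treat the two estimates together. Every statement in this subsection holds for $(\ell,m,J,Q,T_\alpha,u_\alpha)$ and also for $(\tilde\ell,\tilde m,\tilde J,\tilde Q,\tilde T_\alpha,\tilde u_\alpha)$, where
$$\tilde m(z)=\pi\,(z+\sigma^2),\qquad\pi=\frac\lambda{\lambda+\sigma^2}.$$
Note that $\tilde m$ has mean $\lambda$ and variance $\tilde J$.

The following lemma is the source of the uniformity in $\sigma$. It controls both the mean and the fluctuation of the likelihood by the single number $J$.

**LEMMA 2.8** *Let $z$ have density $p(\cdot|\lambda)$. For $r>-1$, put $d(r;z)=\ell(\lambda(1+r);z)-\ell(\lambda;z)$. Then:*

*(i) $J(\lambda)$ is nondecreasing and $J(\lambda)/\lambda^2$ is nonincreasing;*

*(ii)*
$$\frac{Jr^2}{2\max(1,1+r)}\le\mathbb E\,d(r;z)\le\frac{Jr^2}{2\min(1,1+r)};$$

*(iii) for all real $z,z'$,*
$$|\partial_rd(r;z)-\partial_rd(r;z')|\le\frac{|m(z)-m(z')|}{\min(1,1+r)^2};$$

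*(iv) $\mathbb E(m-\lambda)^8\le C(J+J^4)$, with an absolute constant $C$.*

*Proof* We begin with the exact likelihood. The function $V$ increases with both $\lambda$ and $z$, and $z$ increases stochastically with $\lambda$. Hence $J=\mathbb EV$ is nondecreasing. The rest of (i) follows from Theorem 2.5.

Let $h(x)=x-\log(1+x)$. By (8),
$$d(r;z)=\lambda r-\sum_j\log(1+\pi_jr)=(\lambda-m)r+\sum_jh(\pi_jr).$$
Since $h(x)=\int_0^xy(1+y)^{-1}dy$, the value $h(x)$ lies between $x^2/2$ and $x^2/(2(1+x))$. Also $1+\pi_jr$ lies between $1$ and $1+r$. So (ii) follows from (11).

Next,
$$\partial_rd(r;z')-\partial_rd(r;z)=\sum_j\frac{\pi_j(z)-\pi_j(z')}{(1+\pi_j(z)r)(1+\pi_j(z')r)}.$$
All numerators have the same sign, and their sum is $m(z)-m(z')$. This proves (iii).

For (iv), let $\Psi(\theta)=\log\mathbb Ee^{\theta(m-\lambda)}$, which is finite because $m=\mathbb E[k|z]$. Let $\mathbb E_\theta$ denote expectation after reweighting by $e^{\theta m}$. Applying (10) to $f(z)=e^{\theta m(z-1)}$ and using (12), we obtain
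$$\Psi'(\theta)=\mathbb E_\theta m-\lambda=\mathbb E_\theta\big[m(1-e^{-\theta V/m})\big].$$

Let $0\le\theta\le1/4$. Then $\Psi'\le\theta\,\mathbb E_\theta V$. The functions $2m-V=\sum_j(2\pi_j-\pi_j^2)$ and $e^{\theta m}$ both increase with $z$, so they are positively correlated. Thus $\mathbb E_\theta(2m-V)\ge2\lambda-J$, that is, $\mathbb E_\theta V\le J+2\Psi'$. It follows that $\Psi'\le2\theta J$.

Let $-1/4\le\theta\le0$. Since $V\le m$, we have $-\Psi'\le2|\theta|\,\mathbb E_\theta V$. Now $e^{\theta m}$ decreases with $z$, so $\mathbb E_\theta V\le J$. The two cases give
$$\Psi(\theta)\le J\theta^2\qquad(|\theta|\le1/4).\tag{17}$$
With $\theta=1/(4\max(1,\sqrt J))$,
$$\frac{\theta^8}{8!}\,\mathbb E(m-\lambda)^8\le\mathbb E\cosh(\theta(m-\lambda))-1\le2J\theta^2,$$
which proves (iv).

For the shifted Poisson likelihood, (i) is clear. Here
$$d(r;z)=\lambda r-(z+\sigma^2)\log(1+\pi r),\qquad\mathbb E\,d(r;z)=(\lambda+\sigma^2)h(\pi r),$$
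and (ii), (iii) follow as above. Finally, $\Psi(\theta)=\lambda(e^{\theta\pi}-1-\theta\pi)+\sigma^2\theta^2\pi^2/2$ satisfies (17) with $\tilde J$, and this gives (iv). $\square$

We now return to images. Let $P$ be the orthogonal projection onto the functions that are constant on each pixel. For $a>0$, put
$$B=QA^*PA,\qquad G_a=B+a\,\mathrm{Id},\qquad\|v\|_a^2=\langle G_av,v\rangle,\qquad D(a)=\operatorname{tr}(BG_a^{-1}).$$
Fix $u^\dagger\in\mathcal C$ with $\|u^\dagger\|\le M$, and call $v$ *feasible* if $u^\dagger+v\in\mathcal C$. For such $v$, write
$$T_0(u^\dagger+v)-T_0(u^\dagger)=\Delta(v)+R(v),$$
where $\Delta(v)$ is the expectation of the left side.

**LEMMA 2.9** *For every feasible $v$,*
$$\frac{cQ\|PAv\|^2}{1+\|v\|}\le\Delta(v)\le CQ\|PAv\|^2.\tag{18}$$
*For $x>0$, the variable $R^*_a(x)=\sup\{|R(v)|: v\text{ feasible},\ \|v\|_a\le x\}$ satisfies*
$$|R_a^*(x)|_2\le Cx\sqrt{D(a)},\qquad|R_a^*(x)|_8\le Cx\sqrt{D(a)+1/a}.\tag{19}$$

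*Proof* Write $\lambda_i=\lambda_i(u^\dagger)$ and $J_i=J(\lambda_i)$. Define $r_i(v)$ by $\lambda_i(u^\dagger+v)=\lambda_i(1+r_i(v))$. Since $\gamma\le\lambda_i/\mu\le C$, we have $r_i(v)=\langle e_i,v\rangle$ for some $e_i$ with $\|e_i\|\le C$. For the same reason, $1+r_i(v)\ge c$ when $v$ is feasible. Lemma 2.8(i) gives $J_i\asymp J(\mu)$, and therefore
$$\sum_iJ_ir_i(v)^2\asymp Q\|PAv\|^2\qquad(v\in L^2(\Omega)).\tag{20}$$
Now (18) follows from Lemma 2.8(ii).

Let $d_i$ and $m_i$ denote $d$ and $m$ at $\lambda=\lambda_i$. Let $(z_i')$ be an independent copy of the data, and put $\zeta_i=|m_i(z_i)-m_i(z_i')|$. By Jensen's inequality and symmetry,
$$|R_a^*(x)|_p\le\Big|\sup_v\big|\textstyle\sum_i\varepsilon_i\big(d_i(r_i(v);z_i)-d_i(r_i(v);z_i')\big)\big|\,\Big|_p .$$
Condition on both copies. By Lemma 2.8(iii), the $i$th difference is a $C$-Lipschitz function of $\zeta_ir_i(v)$ on the feasible range, and it vanishes at zero. With $f_i=G_a^{-1/2}e_i$, Theorem 2.2 and the Khintchine–Kahane inequality [11, Theorem 4.7] give, for $p=2$ and $p=8$,
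$$|R_a^*(x)|_p\le Cx\,\Big|\,\big\|\textstyle\sum_i\varepsilon_i\zeta_if_i\big\|\,\Big|_p\le Cx\,\Big|\big(\sum_i\zeta_i^2\|f_i\|^2\big)^{1/2}\Big|_p .$$
We have $\mathbb E\zeta_i^2=2J_i$. Taking traces in (20) gives $\sum_iJ_i\|f_i\|^2\le CD(a)$. This proves the case $p=2$.

For $p=8$ we use Rosenthal's inequality [14]: for independent $Y_i\ge0$,
$$\mathbb E\big(\textstyle\sum_iY_i\big)^4\le C\big(\sum_i\mathbb EY_i\big)^4+C\sum_i\mathbb EY_i^4.$$
Take $Y_i=\zeta_i^2\|f_i\|^2$. By Lemma 2.8(iv) and $\|f_i\|^2\le C/a$,
$$\sum_i\mathbb EY_i^4\le C\sum_i(J_i^4+J_i)\|f_i\|^8\le C\big(D(a)^4+D(a)a^{-3}\big)\le C\big(D(a)+1/a\big)^4.$$
This completes the proof. $\square$

The next theorem does not use (4), and it allows $u^\dagger$ to vanish on any set.

**THEOREM 2.10** (Error Bound) *Let $u^\dagger\in\mathcal C$ with $\|u^\dagger\|\le M$, and suppose that*
$$\mathcal E\stackrel{\rm def}{=}D(\alpha)+\alpha^2\langle u^\dagger,G_\alpha^{-1}u^\dagger\rangle+1/\alpha\le L\alpha .$$
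*Then $\mathbb E\|u_\alpha-u^\dagger\|^2\le C\mathcal E/\alpha$, where $C$ may also depend on $L$.*

*Proof* Let $v=u_\alpha-u^\dagger$, $X=\|v\|_\alpha/\sqrt{\mathcal E}$ and $Y=\|v\|\sqrt{\alpha/\mathcal E}$. Then $Y\le X$ and $\|v\|\le\sqrt L\,Y$. From $T_\alpha(u_\alpha)\le T_\alpha(u^\dagger)$ we obtain
$$\Delta(v)+\frac\alpha2\|v\|^2\le|R(v)|+\alpha|\langle u^\dagger,v\rangle|\le|R(v)|+\mathcal EX.$$
By (18), the left side is at least $c\mathcal E\max\{Y^2,X^2/(1+Y)\}$. For $X\ge1$ this is at least $c\mathcal EX^{4/3}$, as one sees by comparing $Y$ with $X^{2/3}$.

Hence there is a constant $x_0$ such that $X\ge x_0$ implies $|R(v)|\ge c\mathcal EX^{4/3}$. For $x\ge x_0$, the second bound in (19) gives
$$\mathbb P(x<X\le2x)\le\mathbb P\big(R_\alpha^*(2x\sqrt{\mathcal E})\ge c\mathcal Ex^{4/3}\big)\le Cx^{-8/3}.$$
Summing over $x=2^lx_0$ shows that $\mathbb EY^2\le\mathbb EX^2\le C$. $\square$

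### 2.4 Optimal Rates of Convergence

In this subsection we assume (4), with $\beta>1$ and $0<s\le\beta$.

**LEMMA 2.11** *For all $v\in L^2(\Omega)$ and $a>0$,*
$$\|v\|_{H^{-\beta}}\le C\big(\|PAv\|+N^{-\beta}\|v\|\big),\tag{21}$$
$$D(a)\le C\min\{(Q/a)^{1/\beta},\,Q/a\}.\tag{22}$$
*The second bound also holds with $\tilde Q$ in place of $Q$ throughout.*

*Proof* Write $Av=f_1+f_2$, where $f_1$ contains the frequencies $|\nu|_\infty<N/2$. By (4), $\|f_2\|\le CN^{-\beta}\|v\|$. The images under $P$ of the Fourier modes with $|\nu|_\infty<N/2$ are orthogonal, and their norms are bounded below by an absolute constant. Hence $\|f_1\|\le C\|Pf_1\|\le C(\|PAv\|+\|f_2\|)$, and (21) follows from (4).

By (4) and the min-max principle, the $j$th eigenvalue of $B$ is at most $CQj^{-\beta}$. So $D(a)\le\sum_j\min(1,CQj^{-\beta}/a)$, which gives (22). $\square$

**THEOREM 2.12** (Upper Bounds) *Let*
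$$K=\min\{\max(1,Q)^{1/(2s+2\beta+2)},\,N\},\qquad\alpha=\max(1,Q)\,K^{-2\beta}.$$
*Then $\mathcal R(u_\alpha)\le C\rho(Q)$. The same choice with $\tilde Q$ in place of $Q$ gives $\mathcal R(\tilde u_\alpha)\le C\rho(\tilde Q)$.*

*Proof* We have $K\ge1$ and $K^{-s}\le\rho(Q)$. By Theorem 2.10, it suffices to show that $\mathcal E\le C\alpha K^{-2s}$. If $Q<1$, then $K=\alpha=1$, and this follows from (22).

Let $Q\ge1$. Then $\alpha\ge K^{2s+2}$, so (22) gives $D(\alpha)+1/\alpha\le CK^2\le C\alpha K^{-2s}$. Since $s\le\beta$, we have $y^{2s}\le1+y^{2\beta}$ for $y\ge0$. Applying this to Fourier coefficients, and then using (21) and $K\le N$, we get
$$|\langle u^\dagger,v\rangle|\le M\|v\|_{H^{-s}}\le MK^{-s}\big(\|v\|+K^\beta\|v\|_{H^{-\beta}}\big)\le CK^{-s}\alpha^{-1/2}\|v\|_\alpha$$
for every $v$. By duality, $\alpha^2\langle u^\dagger,G_\alpha^{-1}u^\dagger\rangle\le C\alpha K^{-2s}$. $\square$

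Both lower bounds use the following functions. Fix an integer $n\ge\beta$. Let $\psi=\partial_1^n\chi$, where $\chi\ne0$ is smooth, has compact support in $(0,1)^2$, and is scaled so that $|\psi|\le1$. For an integer $K\ge1$, put
$$\psi_j(x)=\psi(Kx-j),\quad j\in\{0,\dots,K-1\}^2,\qquad w_\tau=\sum_j\tau_j\psi_j,\quad\tau\in\mathbb R^{K^2}.$$
The $\psi_j$ have mean zero and disjoint supports, and $\|\psi_j\|=\|\psi\|/K$. Disjointness gives $\|w_\tau\|_{H^n}\le CK^n\|w_\tau\|$. The formula $w_\tau=K^{-n}\partial_1^n\sum_j\tau_j\chi(K\cdot-j)$ gives $\|w_\tau\|_{H^{-n}}\le CK^{-n}\|w_\tau\|$. By interpolation and $\|w\|^2\le\|w\|_{H^\beta}\|w\|_{H^{-\beta}}$, we obtain
$$\|w_\tau\|_{H^s}\le CK^s\|w_\tau\|,\qquad\|w_\tau\|_{H^{-\beta}}\asymp K^{-\beta}\|w_\tau\|.\tag{23}$$
Let $\delta=\theta_1K^{-s}$. For every sufficiently small constant $\theta_1\in(0,1]$,
$$u^\tau\stackrel{\rm def}{=}\delta(1+w_\tau)\in\mathcal U\qquad\text{whenever }|\tau|_\infty\le1.$$

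**THEOREM 2.13** (Minimax Lower Bound) *Every estimator $\hat u$ satisfies $\mathcal R(\hat u)\ge c\rho(Q)$.*

*Proof* First take $K=\lceil Q^{1/(2s+2\beta+2)}\rceil$ and $\tau\in\{-1,1\}^{K^2}$. For the exact likelihood, $\Delta$ is the Kullback–Leibler divergence between the laws of the data. If $\tau$ and $\tau'$ differ in one coordinate, then by (18), (4) and (23) this divergence is at most
$$CQ\delta^2K^{-2\beta-2}\le C\theta_1^2\le1/2$$
for small $\theta_1$. By Assouad's lemma [19, Theorem 2.12], any estimate of $\tau$ then has expected Hamming error at least $K^2/4$ for some $\tau$. Apply this to the $\tau$ for which $u^\tau$ is closest to $\hat u$. It follows that $\mathcal R(\hat u)\ge c\delta$, which gives the first term of $\rho(Q)$.

Next take $K=2N$. The polytope $\{\tau\in[-1,1]^{4N^2}\mid PAw_\tau=0\}$ is cut out of the cube by $N^2$ equations. So an extreme point $\tau$ has at least $3N^2$ coordinates equal to $\pm1$. The objects $u^\tau$ and $u^{-\tau}$ give data with the same law, and $\|u^\tau-u^{-\tau}\|\ge cN^{-s}$. Hence $\mathcal R(\hat u)\ge cN^{-s}$. $\square$

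A bound of order $\rho(\tilde Q)$ cannot come from a lack of information in the data, since $u_\alpha$ may do much better. Instead we construct an image that beats every image near $u^\dagger$ in both terms of $\tilde T_\alpha$.

**THEOREM 2.14** (Lower Bound for the Shifted Poisson Estimate) *For every parameter choice rule $\alpha>0$, which may depend on the data, $\mathcal R(\tilde u_\alpha)\ge c\rho(\tilde Q)$.*

*Proof* Let $K=\lceil\tilde Q^{1/(2s+2\beta+2)}\rceil$. By (4), (21) and (23), there is a constant $c_1\in(0,1]$ such that
$$\|PAw_\tau\|\asymp K^{-\beta}\|w_\tau\|\qquad\text{if }K\le c_1N.\tag{24}$$
If $K>c_1N$, then $\rho(\tilde Q)\le CN^{-s}$. If $\sigma^2\le\mu$, then $Q\le t\le2\tilde Q$. In both cases Theorem 2.13 suffices. We therefore assume $K\le c_1N$ and $\sigma^2>\mu$, so that $\rho(\tilde Q)\asymp K^{-s}$.

Put $\Lambda=\tilde Q^{1/2}K^{-s-\beta-1}\le1$. Then $\Lambda\ge c$ if $\tilde Q\ge1$, and $K=1$ otherwise. Take
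$$u^\dagger=\delta\Big(1+\sum_j\psi_j\Big).$$
We use the shifted Poisson versions of $\Delta$, $R$, $D$ and $\|\cdot\|_a$. Three small constants $\theta_1,\theta_2,\theta_3$ will be chosen in this order, and the constants in Steps 1–3 do not depend on them.

*Step 1: the linear part of the noise.* With $\kappa_i=\lambda_i/(\lambda_i+\sigma^2)$, we have $R=-S+R_2$, where
$$S(v)=\sum_i(z_i-\lambda_i)\kappa_ir_i(v),\qquad R_2(v)=\sum_i(z_i-\lambda_i)h(\kappa_ir_i(v)).$$
Let $\varsigma_j^2=\operatorname{Var}S(\psi_j)$. By (20) and (24), $\varsigma_j^2\asymp\tilde QK^{-2\beta-2}$, so $\delta\varsigma_j\asymp\theta_1\Lambda$.

The variable $S(\psi_j)$ is the sum of a centered Poisson part and an independent Gaussian part. By Chebyshev's inequality, the Poisson part is at most $2\varsigma_j$ with probability at least $3/4$. Since $\lambda_i\le C\mu<C\sigma^2$, the Gaussian part has variance at least $c\varsigma_j^2$. It is therefore at most $-3\varsigma_j$ with probability at least $c$.

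So there is a constant $p_0>0$ such that each $j$ belongs to
$$\mathcal J=\{j\mid S(\psi_j)\le-\varsigma_j\}$$
with probability at least $2p_0$. Since $|\mathcal J|\le K^2$, it follows that
$$\mathbb P(|\mathcal J|\ge p_0K^2)\ge p_0.\tag{25}$$

*Step 2: the competitor.* For an index set $\mathcal I$, let $v_{\mathcal I}=-\delta\sum_{j\in\mathcal I}\psi_j$, which is feasible. Put $u'=u^\dagger+v_{\mathcal J}$. On the event in (25), $S(v_{\mathcal J})\ge c\theta_1\Lambda K^2$. By (18) and (24), $\Delta(v_{\mathcal J})\le C\theta_1^2\Lambda K^2$.

For every $\mathcal I$ we have $|r_i(v_{\mathcal I})|\le C\delta$ and $1+r_i(v_{\mathcal I})\ge c$. On this range, $r\mapsto h(\kappa_ir)/\kappa_i$ is $C\delta$-Lipschitz. Symmetrization and Theorem 2.2 give
$$\mathbb E\max_{\mathcal I}|R_2(v_{\mathcal I})|\le C\delta\,\mathbb E\max_{\mathcal I}\Big|\sum_i\varepsilon_i(z_i-\lambda_i)\kappa_ir_i(v_{\mathcal I})\Big|\le C\delta^2\sum_j\varsigma_j\le C\theta_1^2\Lambda K^2.$$
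By Markov's inequality, $|R_2(v_{\mathcal J})|\le C\theta_1^2\Lambda K^2$ outside an event of probability $p_0/4$.

Also $\|u^\dagger\|^2-\|u'\|^2=\delta^2|\mathcal J|K^{-2}\|\psi\|^2$ and $\|u^\dagger\|+\|u'\|\le4\delta$. Fix $\theta_1$ sufficiently small. Then there are constants $c_2,c_3>0$ such that, with probability at least $3p_0/4$,
$$\tilde T_0(u')\le\tilde T_0(u^\dagger)-c_2\theta_1\Lambda K^2,\qquad\|u'\|\le\|u^\dagger\|-c_3\delta.\tag{26}$$

*Step 3: images near $u^\dagger$.* Put $E=\theta_2\Lambda K^2$ and $a=E/(\theta_3\delta)^2$. Then
$$\tilde Q/a=(\theta_1^2\theta_3^2/\theta_2)\,\Lambda K^{2\beta}.$$
Given $\theta_1$ and $\theta_2$, every sufficiently small $\theta_3\le1$ makes $D(a)\le E$. This follows from the first bound in (22) if $\tilde Q\ge1$, and from the second if $\tilde Q<1$.

By the first bound in (19), Markov's inequality and a union bound, outside an event of probability $p_0/4$ we have
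$$R_a^*(2^l\sqrt E)\le C2^{3l/2}E\qquad\text{for all integers }l\ge0.$$
Let $v$ be feasible with $\|v\|\le\theta_3\delta$, and put $x=\|v\|_a/\sqrt E$. Since $a\|v\|^2\le E$, (18) gives $\Delta(v)\ge cE(x^2-1)$. Consequently
$$\tilde T_0(u^\dagger+v)-\tilde T_0(u^\dagger)\ge E\big(c(x^2-1)-C\max(1,x)^{3/2}\big)\ge-C_4\theta_2\Lambda K^2\tag{27}$$
for a constant $C_4$.

To conclude, choose $\theta_2=c_2\theta_1/(2C_4)$, and then choose $\theta_3<c_3$ as small as Step 3 requires. With probability at least $p_0/2$, both (26) and (27) hold. On that event, every $u\in\mathcal C$ with $\|u-u^\dagger\|\le\theta_3\delta$ satisfies $\tilde T_0(u)>\tilde T_0(u')$ and $\|u\|>\|u'\|$. Such a $u$ does not minimize $\tilde T_\alpha$ for any $\alpha$. Hence $\mathcal R(\tilde u_\alpha)\ge\sqrt{p_0/2}\;\theta_3\delta\ge c\rho(\tilde Q)$. $\square$

Theorems 2.12, 2.13 and 2.14 together give the main result.

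**THEOREM 2.15** (Optimal Rates) *Assume (4) with $\beta>1$, and let $\gamma>0$ and $0<s\le\beta$. Then, uniformly over all $t>0$, $N\ge1$ and $\sigma>0$,*
$$\inf_{\hat u}\mathcal R(\hat u)\asymp\inf_\alpha\mathcal R(u_\alpha)\asymp\rho(Q),\qquad\quad\inf_\alpha\mathcal R(\tilde u_\alpha)\asymp\rho(\tilde Q).$$
*The infima over $\alpha$ may be taken over deterministic values or over data-dependent rules.*

By Theorem 2.5, the shifted Poisson estimate is thus order optimal whenever $\sigma$ is bounded away from zero or $\mu\ge1/2$.

For an example of the opposite behavior, let $t=N\to\infty$ and $\sigma^2=1/(3\log t)$. Corollary 2.7 gives $Q\sim t$, while $\tilde Q\sim3\log t$. Hence
$$\inf_\alpha\mathcal R(u_\alpha)\asymp t^{-s/(2s+2\beta+2)},\qquad\inf_\alpha\mathcal R(\tilde u_\alpha)\asymp(\log t)^{-s/(2s+2\beta+2)}.$$

## 3 The Limit of Small Pixels

We now turn to the second question of [2]. The exposure is fixed, $N\to\infty$, and $\sigma=\sigma_N$ may vary with $N$. Assumption (4) is not needed.

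**THEOREM 3.1** (Continuum Limit) *Fix $t,\gamma>0$ and $u^\dagger\in\mathcal C$. Suppose that*
$$1/\sigma_N-2\sqrt{\log N}\to x\in[-\infty,\infty].\tag{28}$$
*Put $\eta=\Phi(x)$, and let $\Pi$ be a Poisson process on $\Omega$ with intensity $\eta t(Au^\dagger+\gamma)$. Then*
$$T_0(u)-T_0(u^\dagger)\ \longrightarrow\ \eta t\int_\Omega A(u-u^\dagger)\,dy-\sum_{y\in\Pi}\log\frac{Au(y)+\gamma}{Au^\dagger(y)+\gamma}\tag{29}$$
*in distribution, jointly for any finite collection of $u\in\mathcal C$.*

*Proof* Let $\Pi_0$ be a Poisson process with intensity $t(Au^\dagger+\gamma)$, whose points $y$ carry independent standard normal marks $g_y$. Let $k_i$ be the number of points in $\Omega_i$. If $\Omega_i$ contains exactly one point $y$, put $g_i=g_y$. Otherwise put $g_i=g_i'$, where the $g_i'$ are further independent standard normal variables. This realizes (1). With probability tending to one, no pixel contains two points. We prove convergence in probability, with $\Pi=\{y\in\Pi_0\mid g_y>-x\}$.

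Fix $u$. Write $\lambda_i=\lambda_i(u^\dagger)$ and $\lambda_i(u)=\lambda_i(1+r_i)$. The numbers $1+r_i$ are bounded above and away from zero. By (9),
$$T_0(u)-T_0(u^\dagger)=t\int_\Omega A(u-u^\dagger)\,dy-\sum_iL_i(\lambda_iW(z_i)),\qquad L_i(X)=\log\frac{F((1+r_i)X)}{F(X)}.\tag{30}$$
The series for $F$ shows that, for $X\ge0$,
$$1+X\le F(X)\le\min\{e^X,\ 1+Xe^{qX}\}.\tag{31}$$

For a pixel with one photon and mark $g$, the argument of $L_i$ is
$$X_i^1(g)=\lambda_iW(1+\sigma g)=\lambda_i\exp\big(\tfrac12(1/\sigma+g)^2-\tfrac12g^2\big).$$
We have $\log\lambda_i=-2\log N+O(1)$. So (28) implies that, uniformly in $i$,
$$X_i^1(g)\to\infty\ \text{ if }g>-x,\qquad X_i^1(g)\to0\ \text{ if }g<-x.\tag{32}$$
Also $qX_i^1(g)\le\lambda_ie^{g^2/2}\to0$. By (31), the corresponding term is $\log(1+r_i)+o(1)$ if $g>-x$, and $o(1)$ if $g<-x$. Since $Au$ and $Au^\dagger$ are continuous, the occupied pixels produce the sum over $\Pi$ in (29).

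For the empty pixels, define $X_i^0=\lambda_iW(\sigma g_i')$ for every $i$. The definition of $W$ gives
$$\mathbb E[X_i^0f(X_i^0)]=\lambda_i\,\mathbb Ef(X_i^1),$$
where $X_i^1=X_i^1(g)$ with $g\sim N(0,1)$. The sum $\sum_i\lambda_i$ does not depend on $N$. Hence (32) and dominated convergence yield
$$\sum_i\mathbb P(X_i^0>1)=\sum_i\lambda_i\,\mathbb E[1/X_i^1;\,X_i^1>1]\to0,$$
$$\sum_i\mathbb E[(X_i^0)^2;\,X_i^0\le1]=\sum_i\lambda_i\,\mathbb E[X_i^1;\,X_i^1\le1]\to0,$$
$$\sum_ir_i\,\mathbb E[X_i^0;\,X_i^0\le1]=\sum_i\lambda_ir_i\,\mathbb P(X_i^1\le1)\to(1-\eta)\,t\int_\Omega A(u-u^\dagger)\,dy.$$
By (31), $L_i(X)=r_iX+O(X^2)$ for $X\le1$, uniformly in $i$ and $N$. These three limits and Chebyshev's inequality show that $\sum_iL_i(X_i^0)$ converges in probability to $(1-\eta)t\int_\Omega A(u-u^\dagger)\,dy$. Omitting the finitely many occupied pixels does not change this limit, because $\mathbb EX_i^0=\lambda_i\to0$. Substitution in (30) gives (29). $\square$

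Every sequence $\sigma_N$ has a subsequence that satisfies (28), so (29) lists all possible limits. Each is the negative log-likelihood ratio of a noiseless photon counter that detects a fraction $\eta$ of the photons. No shift of the background survives. For fixed $\sigma$ we get $\eta=0$, and the limit is zero. A nontrivial limit needs only $\sigma_N\approx1/(2\sqrt{\log N})$, whereas $\tilde Q$ tends to zero whenever $N\sigma_N\to\infty$.

## 4 Conclusions

Our main result is Theorem 2.15. For periodic blurs of order $\beta>1$, a positive background and smoothness $0<s\le\beta$, Tikhonov regularization of the exact CCD likelihood is minimax optimal up to constants, at every exposure, pixel count and readout noise level. The shifted Poisson estimate of [2] has the error of the same formula with $\tilde Q$ in place of $Q$.

Theorems 2.5 and 2.6 make this comparison explicit. They justify the approximation down to about one electron of readout noise, and they show that its cost is unbounded for faint light and sub-electron noise. Theorem 3.1 identifies the continuum limits of the exact likelihood at fixed exposure.

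The regularization parameter in our upper bounds is chosen a priori, and we have not determined the constants in the rates. Data-driven parameter choice, zero background, band-limited blur and quantized readings are not treated here.
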